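\documentclass{siamart220329}
\usepackage{amsmath,amssymb,bm,algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\F}{{\rm F}}

\title{A merged Krylov method with optimal matrix--vector cost for quadratic
minimization problems with orthogonality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block Lanczos method of Feng and Wu minimizes $\tr(U^THU)+2\tr(U^TG)$ over
$n\times\ell$ matrices with orthonormal columns, at a cost of $\ell$ products with $H$
per step. We ask whether the factor $\ell$ is intrinsic to the problem, and show that in
general it is not. Let $\gamma_i$ be the eigenvalues of the Lagrange multiplier, $m_i$
their multiplicities, and $\rho_i$ the conjugate gradient factor associated with
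$H+\gamma_iI$. Under the nondegeneracy assumptions of Feng and Wu, the least worst-case
number of products that yields accuracy $\varepsilon$ is
$\max_i\{m_i/\ln(1/\rho_i)\}\ln(1/\varepsilon)+O(\sqrt{\ln(1/\varepsilon)})$, uniformly in
$n$. The upper bound is attained by a restarted method that needs no spectral information.
The lower bound holds for all adaptive randomized algorithms, even those that are told the
multiplier. For almost every $G$ all $m_i$ equal one, and a single product then does
asymptotically the work of a whole block step. The block Lanczos method has the optimal
leading term if and only if the multiplier is a multiple of the identity.
\end{abstract}

\section{Introduction}
This paper concerns the cost of the large-scale quadratic minimization problem with
orthogonality constraints (QMPO)
\begin{equation}\label{qmpo}
\min_{U\in\mathbb O^{n\times\ell}}\big\{f(U):=\tr(U^THU)+2\tr(U^TG)\big\},\qquad n>\ell>1,
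\end{equation}
where $H\in\mathbb R^{n\times n}$ is symmetric, $G\in\mathbb R^{n\times\ell}$, and
$\mathbb O^{n\times\ell}$ is the set of matrices with orthonormal columns. The unbalanced
Procrustes problem has this form. So do models in orthogonal least squares regression and
graph clustering; see \cite{FW} and its references. We start from the first-order
condition, which is also valid for $n=\ell$.

\begin{theorem}[\cite{CT,EP}]\label{kkt}
Every local minimizer $U$ of \eqref{qmpo} has a symmetric multiplier
$\Lambda\in\mathbb R^{\ell\times\ell}$ with $HU+U\Lambda=-G$.
\end{theorem}

Let $U_*$ be a global minimizer. Let its multiplier $\Lambda_*$ have eigenvalues
$\gamma_1\ge\dots\ge\gamma_\ell$ and orthonormal eigenvectors $\bm z_i$. Then
\begin{equation}\label{split}
(H+\gamma_iI)U_*\bm z_i=-G\bm z_i,\qquad i=1,\dots,\ell .
\end{equation}

For $n=\ell$ the problem is solved by one singular value decomposition. For $\ell=1$ it is
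a trust-region subproblem, and Carmon and Duchi \cite{CD} gave sharp rates for the Lanczos
method. The general problem is NP-hard \cite{Shu}. A projection method separates two
tasks: finding a small subspace by multiplying with $H$, and solving a small QMPO on that
subspace. We study the first task.

Feng and Wu \cite{FW} project onto the block Krylov subspace
$\mathcal K_k=\mathcal R([G,HG,\dots,H^{k-1}G])$. They prove linear convergence to $U_*$
under the assumptions
\begin{equation}\label{asp}
\mathcal H_*:=I_\ell\otimes H+\Lambda_*\otimes I_n\ \text{ is nonsingular},\qquad
\delta(U_*):=\inf_{U\in\mathbb O^{n\times\ell}\setminus\{U_*\}}
\frac{f(U)-f(U_*)}{\|U-U_*\|_\F^2}>0 .
\end{equation}
When $\mathcal H_*\succ\bf O$, their rate is that of the conjugate gradient (CG) method
for the hardest system in \eqref{split}. Each step, however, takes $\ell$ products with
$H$. The generalized power iteration \cite{Nie} and the sequential subspace method
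\cite{CCH} also multiply $H$ by whole blocks. The factor $\ell$ looks unavoidable: the
right-hand sides in \eqref{split} are linearly independent, and neither they nor the shifts
are known until the problem has been solved.

Two earlier results suggest otherwise. Osborn \cite{Osborn} showed that linear systems
with \emph{given, distinct} shifts and unrelated right-hand sides can be reduced to a
common right-hand side by polynomial interpolation. Block methods for such systems are
developed in \cite{Soodhalter}. For dominant subspaces, which correspond to $G=\bf O$,
Meyer, Musco and Musco \cite{MMM} showed that one random starting vector can replace a
block, at a price logarithmic in the eigenvalue gaps. Neither result applies to
\eqref{qmpo}, whose solution depends on every column of $G$ through an unknown multiplier.
Lower bounds are available for a single vector: see \cite{NY,CD} for deterministic
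algorithms, and \cite{DEM,CEMMU} for randomized algorithms for linear systems.

We have not seen the following question raised: \emph{how many products with $H$ does
\eqref{qmpo} require?} We answer it to leading order. Let $m_i$ be the multiplicity of
$\gamma_i$, and let $\rho_i$ be the CG factor of the $i$-th system in \eqref{split},
defined in \eqref{rho} below. The best possible worst-case convergence factor
\emph{per product} is
\begin{equation}\label{varrho}
\varrho=\max_{1\le i\le\ell}\rho_i^{1/m_i},
\end{equation}
whereas that of the block Lanczos method is $\max_i\rho_i^{1/\ell}$. We also show that all
$m_i$ equal one for almost every $G$. In that case the whole problem \eqref{qmpo} costs
asymptotically no more than its hardest linear system, and the block Lanczos count is
reduced by the factor $\ell$.

Section \ref{sec:method} describes a method that attains \eqref{varrho}, and Section
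\ref{sec:conv} proves its convergence. Section \ref{sec:lower} contains the matching lower
bound and the comparison with the block Lanczos method. Section \ref{sec:end} states the
limits of these results. Throughout, arithmetic is exact, and a \emph{product} is one
evaluation $\bm v\mapsto H\bm v$. The eigenvalues of $H$ are $\mu_1\ge\dots\ge\mu_n$. We
write $\mathcal R(X)$ for the range of $X$, $\langle X,Y\rangle=\tr(X^TY)$, and
$\dist(X,\mathcal V)=\|(I-\Pi)X\|_\F$, where $\Pi$ is the orthogonal projector onto the
subspace $\mathcal V$. For a tolerance $0<\varepsilon\le1/2$ we put $L=\ln(1/\varepsilon)$.

\section{A merged Krylov method for the large-scale QMPO}\label{sec:method}
Let $\mathcal V$ be a subspace of dimension at least $\ell$ with orthonormal basis $V$. We
write $U(\mathcal V)=VP$, where $P$ is a global minimizer of the reduced QMPO with data
$(V^THV,V^TG)$. As in the analysis of \cite{FW}, reduced problems are assumed to be solved
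globally. The block Lanczos iterate is $U(\mathcal K_k)$. For $U=U(\mathcal V)$ put
\begin{equation}\label{LR}
\Lambda=-U^T(HU+G),\qquad R=HU+U\Lambda+G .
\end{equation}
Then $U^TR=\bf O$, and $\Lambda$ is symmetric by Theorem \ref{kkt} applied to the reduced
problem. The error satisfies
\begin{equation}\label{erreq}
H(U_*-U)+(U_*-U)\Lambda=-R+U_*(\Lambda-\Lambda_*).
\end{equation}
We treat the two terms on the right differently. The second is unknown, but it is small and
its columns lie in $\mathcal R(U_*)$, so a short block Krylov subspace can account for it.
The first is known. In an eigenbasis of $\Lambda$ it gives $\ell$ shifted linear systems,
and nearly all products are spent on these.

Algorithm \ref{merge} improves several systems with distinct shifts by means of one Krylov
sequence. Its first step is the interpolation device of Osborn \cite[Section 3]{Osborn},
applied to normalized right-hand sides.

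\begin{algorithm}
\caption{A merged Krylov sweep}\label{merge}
\textbf{Input:} an index set $A$ with $q+1$ elements, distinct shifts $\tau_i$ and vectors
$\bm r_i$ for $i\in A$, and a length $d\ge1$.
\begin{enumerate}
\item Let $\hat{\bm r}_i=\bm r_i/\|\bm r_i\|_2$, or $\hat{\bm r}_i=\bm0$ if
$\bm r_i=\bm0$. Compute the vectors $\bm c_t$ in
\[
\sum_{t=0}^qx^t\bm c_t=\sum_{i\in A}\phi_i(x)\hat{\bm r}_i,\qquad
\phi_i(x)=\prod_{i'\in A\setminus\{i\}}\frac{x+\tau_{i'}}{\tau_{i'}-\tau_i}.
\]
\item Set $\bm h_q=\bm c_q$, and $\bm h_{t-1}=H\bm h_t+\bm c_{t-1}$ for $t=q,\dots,1$.
\item Run $d$ Lanczos steps from $\bm h_0$, and let
$\mathcal Y=\spn\{\bm h_1,\dots,\bm h_q,\bm h_0,H\bm h_0,\dots,H^{d-1}\bm h_0\}$.
\item For $i\in A$, return $\bm x_i\in\mathcal Y$ that minimizes
$\|\bm r_i-(H+\tau_iI)\bm x_i\|_2$.
\end{enumerate}
\end{algorithm}

A sweep takes at most $q+d$ products, after which $H$ is known on $\mathcal Y$. Equal or
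nearly equal shifts should not be merged. Algorithm \ref{main} therefore sorts the shifts
into groups. Members of one group take turns, while different groups are served
simultaneously.

\begin{algorithm}
\caption{A merged Krylov method for large-scale QMPO}\label{main}
\textbf{Input:} $H$, $G$, positive integers $k_1\le k_2\le\cdots$ and $B_1,B_2,\dots$, and
thresholds $\eta_j\ge0$. The default is $k_j=B_j=j$ and $\eta_j=\|G\|_\F/j$.

Set $U^{(0)}=U(\mathcal K_{2k_1})$. For $j=1,2,\dots$ perform the following cycle.
\begin{enumerate}
\item Form $\Lambda$ and $R$ from $U^{(j-1)}$ by \eqref{LR}. Compute the eigenvalues
$\tau_1\ge\dots\ge\tau_\ell$ of $\Lambda$ and orthonormal eigenvectors $\bm w_i$. Set
$\bm r_i=R\bm w_i$ and $\bm y_i=\bm0$.
\item Cut the list $1,\dots,\ell$ into groups wherever $\tau_i-\tau_{i+1}>\eta_j$.
\item For each group, of size $m$ say, divide $\{1,\dots,B_j\}$ into $m$ consecutive runs
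of length $\lfloor B_j/m\rfloor$ or $\lceil B_j/m\rceil$. Give one run to each member.
\item The endpoints of all runs cut $\{1,\dots,B_j\}$ into pieces. For each piece in turn,
let $d$ be its length and let $A$ consist of the indices whose runs contain it, one from
each group. Call Algorithm \ref{merge}. For $i\in A$, update
$\bm y_i\leftarrow\bm y_i+\bm x_i$ and $\bm r_i\leftarrow\bm r_i-(H+\tau_iI)\bm x_i$.
\item With $Y=\sum_i\bm y_i\bm w_i^T$, set
$U^{(j)}=U\big(\mathcal K_{2k_j}+\mathcal R(U^{(j-1)})+\mathcal R(Y)\big)$.
\end{enumerate}
\end{algorithm}

The block Krylov subspace is kept from cycle to cycle and extended by the block Lanczos
process. The matrices $HU^{(j-1)}$ and $HY$ are combinations of earlier products. A group
of size $m$ contributes at most $m-1$ cuts, so step 4 has at most $\ell$ pieces. Hence $j$
cycles take at most
\begin{equation}\label{cost}
2\ell k_j+\sum_{i=1}^j\big(B_i+\ell(\ell-1)\big)
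\end{equation}
products. If all groups are singletons, there is only one piece, and $\ell(\ell-1)$ may be
replaced by $\ell-1$.

\section{Convergence analysis}\label{sec:conv}
Any fixed problem can be solved with $n$ products, so a convergence factor is meaningful
only if the accompanying constants do not depend on $n$. We therefore work with classes of
problems.

\begin{definition}\label{class}
Fix $\ell$, numbers $a_0\le a<b$ and $\gamma_1\ge\dots\ge\gamma_\ell$, and
$0<\delta\le a+\gamma_\ell$. The class $\mathcal C$ consists of all pairs $(H,G)$, of any
dimension $n$, such that
\begin{itemize}
\item[(i)] the eigenvalues of $H$ lie in $[a_0,b]$, and at most $\ell-1$ of them lie below
$a$;
\item[(ii)] $\delta(U_*)\ge\delta$, and $\Lambda_*$ has the eigenvalues
$\gamma_1,\dots,\gamma_\ell$;
\item[(iii)] every eigenvalue $\mu_t+\gamma_i$ of $\mathcal H_*$ has modulus at least
$\delta$.
\end{itemize}
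\end{definition}

Theorem \ref{generic} will show that every problem satisfying \eqref{asp} lies in such a
class. For $\tau>-a$ define
\begin{equation}\label{rho}
\kappa(\tau)=\frac{b+\tau}{a+\tau},\qquad
\rho(\tau)=\frac{\sqrt{\kappa(\tau)}-1}{\sqrt{\kappa(\tau)}+1},\qquad
\rho_i=\rho(\gamma_i).
\end{equation}
Then $0<\rho_1\le\dots\le\rho_\ell\le\varrho<1$, with $\varrho$ as in \eqref{varrho}. Put
\[
M=\max\{b+\gamma_1,\,-a_0-\gamma_\ell\},\qquad K=2M/\delta .
\]
Let $g$ be the smallest positive difference of two $\gamma_i$, with $g=M$ if they are all
equal. We have $\|\mathcal H_*\|_2\le M$, $\delta\le M$ and $g\le M$. Since
${\rm vec}(G)=-\mathcal H_*{\rm vec}(U_*)$, also
$\sqrt\ell\,\delta\le\|G\|_\F\le\sqrt\ell\,M$. Moreover $G$ has full column rank, because
$G\bm z=\bm0$ for a unit vector $\bm z$ would make $U_*(I-2\bm z\bm z^T)$ a second
minimizer.

The letter $C$, with or without subscripts, denotes constants that depend only on the
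parameters of $\mathcal C$. Three lemmas prepare the analysis. The first restates estimates
of \cite[Section 3]{FW} for an arbitrary subspace.

\begin{lemma}\label{quasi}
Let $(H,G)\in\mathcal C$ and $U=U(\mathcal V)$, and let $\Lambda$ and $R$ be given by
\eqref{LR}. Then
\[
\|U-U_*\|_\F\le\sqrt K\dist(U_*,\mathcal V),\qquad
\max\{\|R\|_\F,\|\Lambda-\Lambda_*\|_\F\}\le M\|U-U_*\|_\F .
\]
\end{lemma}
\begin{proof}
The quadratic function $X\mapsto f(X)+\tr(\Lambda_*(X^TX-I))$ equals $f$ on
$\mathbb O^{n\times\ell}$ and is stationary at $U_*$. Therefore
\begin{equation}\label{identity}
f(U_*+X)-f(U_*)=\langle X,HX+X\Lambda_*\rangle\qquad
\text{whenever }U_*+X\in\mathbb O^{n\times\ell}.
\end{equation}
Take a thin singular value decomposition $V^TU_*=P_1{\rm diag}(\sigma_i)P_2^T$, and let
$U'=VP_1P_2^T$. Since $0\le\sigma_i\le1$,
\[
\|U'-U_*\|_\F^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)=2\dist(U_*,\mathcal V)^2 .
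\]
The first bound follows from
$\delta\|U-U_*\|_\F^2\le f(U')-f(U_*)\le M\|U'-U_*\|_\F^2$. For the second, note that
$H(U-U_*)+(U-U_*)\Lambda_*=R+U(\Lambda_*-\Lambda)$. The two terms on the right are
orthogonal.
\end{proof}

The second lemma is the Chebyshev estimate, with the usual treatment of outlying
eigenvalues \cite{AL}. Define
\[
E_d(\tau)=\min\{\|\pi(H)\|_2:\ \pi\text{ a polynomial},\ \deg\pi\le d,\ \pi(-\tau)=1\}
\le1 .
\]

\begin{lemma}\label{poly}
Let $(H,G)\in\mathcal C$ and $d\ge1$.
\begin{itemize}
\item[(i)] If $|\tau-\gamma_i|\le\delta/(2d)$, then $E_d(\tau)\le C_0\rho_i^d$, where
$C_0\ge1$.
\item[(ii)] If $\mu_n\ge a$ and $|\tau-\gamma_i|\le\delta/2$, then
$E_d(\tau)\le2\exp(-d\sqrt{\delta/M})$.
\item[(iii)] $\dist(U_*,\mathcal K_d)\le\sqrt\ell\,\max_iE_d(\gamma_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $|\tau-\gamma_i|\le\delta/2$, so that $a+\tau\ge\delta/2$. The Chebyshev polynomial of
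degree $d$ for $[a,b]$, scaled to equal $1$ at $-\tau$, is bounded by $2\rho(\tau)^d$ on
$[a,b]$. This gives (ii), because $\kappa(\tau)\le3M/\delta$ and
$\rho(\tau)\le\exp(-2/\sqrt{\kappa(\tau)})$.

Let $\nu_1,\dots,\nu_p$ be the eigenvalues of $H$ below $a$. They satisfy
$|\nu_t+\tau|\ge\delta/2$. For $d\ge p$, multiply the scaled Chebyshev polynomial of degree
$d-p$ by $\prod_t(x-\nu_t)/(-\tau-\nu_t)$. This gives
\[
E_d(\tau)\le2\big(2(b-a_0)/\delta\big)^p\rho(\tau)^{d-p}.
\]
For $d<p$ use $E_d(\tau)\le1$. Since $p<\ell$ and
$\rho(\tau)\ge\rho(\gamma_1+\delta/2)$, in both cases $E_d(\tau)\le C\rho(\tau)^d$. The
function $\ln\rho(\tau)$ is Lipschitz on $[\gamma_\ell-\delta/2,\gamma_1+\delta/2]$, and
(i) follows.

If $\deg\pi\le d$ and $\pi(-\gamma_i)=1$, then $x+\gamma_i$ divides $1-\pi(x)$. By
\eqref{split}, $(I-\pi(H))U_*\bm z_i\in\mathcal K_d$. This proves (iii).
\end{proof}

The third lemma says that merging costs a factor independent of the length of the sweep.

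\begin{lemma}\label{sweep}
Let $\Omega_A=\sum_{i\in A}\|\phi_i(H)\|_2$. The output of Algorithm \ref{merge} satisfies
\[
\|\bm r_i-(H+\tau_iI)\bm x_i\|_2\le\Omega_AE_d(\tau_i)\|\bm r_i\|_2,\qquad i\in A .
\]
Suppose that $(H,G)\in\mathcal C$, that $|\tau_i-\gamma_i|\le\delta/2$ for $i\in A$, and
that the shifts differ pairwise by at least $g/2$. Then
$\Omega_A\le\Omega:=\ell(3M/g)^{\ell-1}$.
\end{lemma}
\begin{proof}
Step 2 is Horner's rule, so $\bm h_0=\sum_{i\in A}\phi_i(H)\hat{\bm r}_i$ and
$\|\bm h_0\|_2\le\Omega_A$. Substituting $H\bm h_t=\bm h_{t-1}-\bm c_{t-1}$ gives, for
every scalar $x$,
\[
(H-xI)\sum_{t=1}^qx^{t-1}\bm h_t=\bm h_0-\sum_{t=0}^qx^t\bm c_t .
\]
At $x=-\tau_i$ the right side is $\bm h_0-\hat{\bm r}_i$. Thus
$\hat{\bm r}_i-\bm h_0\in(H+\tau_iI)\mathcal Y$. If $\deg\pi\le d$ and $\pi(-\tau_i)=1$,
then also $\bm h_0-\pi(H)\bm h_0\in(H+\tau_iI)\mathcal Y$. Hence some vector of
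$\mathcal Y$ has the residual $\|\bm r_i\|_2\,\pi(H)\bm h_0$, which proves the first claim.
For the second, each factor of $\phi_i(H)$ has norm at most
$(M+\delta/2)/(g/2)\le3M/g$.
\end{proof}

$\bullet$ First, we show that Definition \ref{class} loses no generality, and that simple
eigenvalues are the rule.

\begin{theorem}\label{generic}
\begin{itemize}
\item[(i)] Every problem satisfying \eqref{asp} belongs to a class $\mathcal C$ with
$a=\mu_{n-\ell+1}$.
\item[(ii)] Fix $H$. For Lebesgue almost every $G$, the assumptions \eqref{asp} hold and
all eigenvalues of $\Lambda_*$ are simple.
\end{itemize}
\end{theorem}
\begin{proof}
(i) It suffices to prove $\mu_{n-\ell+1}+\gamma_\ell\ge\delta(U_*)$. With $0$ on the right,
this inequality is stated in \cite[Theorem 1]{CCH}. In the span of eigenvectors for the
$\ell$ smallest eigenvalues of $H$, choose a unit vector $\bm v$ orthogonal to
$U_*\bm z_1,\dots,U_*\bm z_{\ell-1}$. Put $\bm v_t=\bm v+tU_*\bm z_\ell$. For small
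$t\ne0$, the vector $U_*^T\bm v_t$ is a nonzero multiple of $\bm z_\ell$. The Householder
reflection along $\bm v_t$ therefore changes $U_*$ by a nonzero multiple of
$\bm v_t\bm z_\ell^T$. By \eqref{identity},
$\bm v_t^T(H+\gamma_\ell I)\bm v_t\ge\delta(U_*)\|\bm v_t\|_2^2$. Now let $t\to0$.

(ii) The pairs $(U,\Lambda)$ with $U\in\mathbb O^{n\times\ell}$ and $\Lambda$ symmetric
form a manifold of dimension $n\ell$. The smooth map
$\Psi(U,\Lambda)=-(HU+U\Lambda)$ into $\mathbb R^{n\times\ell}$ therefore sends null sets
to null sets. Define
\[
D(U,\Lambda)=\inf\big\{\langle X,HX+X\Lambda\rangle/\|X\|_\F^2:\
X\ne{\bf O},\ U+X\in\mathbb O^{n\times\ell}\big\}.
\]
This function is finite and upper semicontinuous, and
$D(U,\Lambda+tI)=D(U,\Lambda)+t$. By Fubini's theorem its zero set is null. The pairs for
which $\Lambda$ has a multiple eigenvalue, or $-\Lambda$ shares an eigenvalue with $H$,
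also form a null set, since they are the zeros of a nonzero polynomial in $\Lambda$. Every
$G$ equals $\Psi(U_*,\Lambda_*)$, and $D(U_*,\Lambda_*)=\delta(U_*)\ge0$ by
\eqref{identity}. So each exceptional $G$ lies in the image of one of these null sets.
\end{proof}

$\bullet$ Second, we estimate the effect of one cycle. From now on
$\zeta_j=\|U^{(j)}-U_*\|_\F$.

\begin{theorem}\label{cycle}
Let $(H,G)\in\mathcal C$, and consider cycle $j$ of Algorithm \ref{main}. Suppose that
$M\zeta_{j-1}\le\delta/2$, and that $\|\bm r_i\|_2\le\theta\|R\bm w_i\|_2$ for all $i$ at
the end of step 4. Put $k=k_j$ and $\omega=\max_i\max\{E_k(\gamma_i),E_k(\tau_i)\}$. Then
\[
\zeta_j\le K^{3/2}\big(\theta+3\sqrt\ell\,\omega\big)\,\zeta_{j-1}.
\]
\end{theorem}
\begin{proof}
Write $U=U^{(j-1)}$ and $\Delta=\Lambda-\Lambda_*$. By Lemma \ref{quasi} and Weyl's
inequality, $|\tau_i-\gamma_i|\le\|\Delta\|_\F\le\delta/2$. Hence
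$\|(H+\tau_iI)^{-1}\|_2\le2/\delta$. The final vectors of step 4 satisfy
$\bm r_i=R\bm w_i-(H+\tau_iI)\bm y_i$. Multiplying \eqref{erreq} by $\bm w_i$ gives
\begin{equation}\label{three}
U_*\bm w_i=(U\bm w_i-\bm y_i)-(H+\tau_iI)^{-1}\bm r_i+(H+\tau_iI)^{-1}U_*\Delta\bm w_i .
\end{equation}
The first term lies in the new search subspace $\mathcal V$. The second has norm at most
$(2/\delta)\theta\|R\bm w_i\|_2$.

For the third term, use Lemma \ref{poly} (iii) to write $U_*=\widetilde U+F$ with
$\mathcal R(\widetilde U)\subseteq\mathcal K_k$ and $\|F\|_2\le\sqrt\ell\,\omega$. Let
$\pi_i$ attain $E_k(\tau_i)$, and let $p_i(x)=(1-\pi_i(x))/(x+\tau_i)$. Then
$p_i(H)\widetilde U\Delta\bm w_i\in\mathcal K_{2k}$, and
\[
(H+\tau_iI)^{-1}U_*\Delta\bm w_i-p_i(H)\widetilde U\Delta\bm w_i
=(H+\tau_iI)^{-1}\big[\pi_i(H)U_*+(I-\pi_i(H))F\big]\Delta\bm w_i .
\]
Since $\|\pi_i(H)\|_2\le\omega\le1$, the matrix in brackets has norm at most
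$3\sqrt\ell\,\omega$. Combining the $\ell$ columns of \eqref{three}, we obtain
\[
\dist(U_*,\mathcal V)\le\frac2\delta\big(\theta\|R\|_\F+3\sqrt\ell\,\omega\|\Delta\|_\F\big).
\]
The two bounds of Lemma \ref{quasi} complete the proof.
\end{proof}

\begin{remark}
The error of the multiplier enters only after multiplication by $\omega$. The block Krylov
subspace must therefore be accurate to the reduction achieved in \emph{one cycle}, rather
than to the final tolerance. This is why the block products disappear from the leading
term.
\end{remark}

$\bullet$ Third, we prove the main upper bound. The default parameters use no information
about $\mathcal C$.

\begin{theorem}\label{upper}
Let $(H,G)\in\mathcal C$, and run Algorithm \ref{main} with the default parameters. For
every $j\ge1$, the first $j$ cycles take at most $j^2/2+2\ell^2j$ products, and
\begin{equation}\label{rate}
\|U^{(j)}-U_*\|_\F\le C^j\varrho^{\,j^2/2}.
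\end{equation}
Consequently the error is at most $\varepsilon$ after at most
\[
\frac{L}{\ln(1/\varrho)}+C\sqrt L\ =\ \max_i\frac{m_i}{\ln(1/\rho_i)}\,L+C\sqrt L
\]
products.
\end{theorem}
\begin{proof}
The count follows from \eqref{cost}. The subspace that defines $U^{(j-1)}$ contains
$\mathcal K_j$, so Lemmas \ref{quasi} and \ref{poly} give $\zeta_{j-1}\le C\rho_\ell^j$.
Also $\sqrt\ell\,\delta/j\le\eta_j\le\sqrt\ell\,M/j$. Hence there is a $j_0$, depending
only on $\mathcal C$, such that
\[
M\zeta_{j-1}\le\min\Big\{\frac\delta{2j},\ \frac g4,\ \frac{\eta_j}2\Big\}
\quad\text{and}\quad\eta_j<\frac g2\qquad\text{for all }j\ge j_0 .
\]

Let $j\ge j_0$, and recall that $|\tau_i-\gamma_i|\le M\zeta_{j-1}$. If
$\gamma_i=\gamma_{i+1}$, then $\tau_i-\tau_{i+1}\le\eta_j$. Otherwise
$\tau_i-\tau_{i+1}\ge g/2>\eta_j$. So the groups in step 2 are exactly the sets of indices
with a common $\gamma_i$, and shifts from different groups differ by at least $g/2$.

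By Lemma \ref{sweep} and Lemma \ref{poly} (i), a piece of length $d$ multiplies
$\|\bm r_i\|_2$ by at most $\Omega C_0\rho_i^d$ if $i\in A$. It leaves the other residuals
unchanged. The index $i$ belongs to $A$ for at most $\ell$ pieces, whose lengths add up to
at least $j/m_i-1$. Theorem \ref{cycle} therefore applies with
\[
\theta=(\Omega C_0)^\ell\max_i\rho_i^{\,j/m_i-1}\le C\varrho^j,\qquad
\omega\le C_0\rho_\ell^j\le C_0\varrho^j .
\]
Thus $\zeta_j\le C\varrho^j\zeta_{j-1}$ for $j\ge j_0$. Since $\zeta_j\le2\sqrt\ell$ for
all $j$, multiplying these inequalities gives \eqref{rate}.

Finally, write the constant in \eqref{rate} as $\varrho^{-c}$ with $c\ge0$, and put
$N_0=L/\ln(1/\varrho)$. For $j=\lceil\sqrt{2N_0}+2c\rceil$ we have $j^2/2-cj\ge N_0$, and
hence $\zeta_j\le\varepsilon$. For this $j$, $j^2/2+2\ell^2j\le N_0+C\sqrt L$.
\end{proof}

\begin{remark}
By \eqref{identity} and Lemma \ref{quasi}, the error of the objective value is at most
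$M\zeta_j^2$. The KKT error and the error of the multiplier are at most $M\zeta_j$. The
reduced problems have order at most $(2j+2)\ell=O(\ell\sqrt L)$, compared with order
$O(\ell L)$ in the block Lanczos method. Algorithm \ref{main} thus also provides a
restarting technique of the kind called for in \cite[Section 5]{FW}.
\end{remark}

$\bullet$ Fourth, we give a bound with explicit constants for the definite case. Here the
parameters are tuned to the problem.

\begin{theorem}\label{explicit}
Suppose that $\mathcal H_*\succ\bf O$ has condition number $\varkappa$, and that the
eigenvalues of $\Lambda_*$ are simple with smallest gap $g$. Put
$\alpha=\ln(12\ell\varkappa\|\mathcal H_*\|_2/g)$ and $t=\sqrt{\alpha L}$. Run Algorithm
\ref{main} with
\[
\eta_j=0,\qquad k_j=k=\lceil\sqrt\varkappa\,(t+2\alpha)\rceil,\qquad
B_j=B=\lceil\sqrt\varkappa\,(t+(\ell+1)\alpha)\rceil .
\]
Then the error is at most $\varepsilon$ after at most
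\[
\sqrt\varkappa\,\big(L+5\ell\sqrt{\alpha L}+8\ell\alpha\big)
\]
products.
\end{theorem}
\begin{proof}
If $\mu_n=\mu_1$, then $U^{(0)}=U_*$. Otherwise take $a_0=a=\mu_n$, $b=\mu_1$ and
$\delta=\mu_n+\gamma_\ell$. By \eqref{identity} the problem lies in this class, with
$M=\|\mathcal H_*\|_2=\varkappa\delta$ and $K=2\varkappa$. Note that $\alpha>3$. Lemmas
\ref{quasi} and \ref{poly} give
$\zeta_0\le2\sqrt{2\varkappa\ell}\,e^{-4\alpha}\le e^{-\alpha}$.

Suppose that $\zeta_{j-1}\le e^{-\alpha}$. Then $M\zeta_{j-1}\le\min\{\delta/2,g/4\}$, so
the $\tau_i$ differ by at least $g/2$, and cycle $j$ has a single sweep. By Lemma
\ref{sweep} and Lemma \ref{poly} (ii), we may take
\[
\theta=2\Omega e^{-B/\sqrt\varkappa}\le2\ell e^{-t-2\alpha},\qquad
\omega\le2e^{-t-2\alpha}.
\]
Since $8\ell(2\varkappa)^{3/2}\le e^{2\alpha}$, Theorem \ref{cycle} yields
$\zeta_j\le e^{-t}\zeta_{j-1}$. By induction, $\lceil L/t\rceil$ cycles suffice.

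We have $k\le\sqrt\varkappa(t+3\alpha)$ and $B+\ell-1\le\sqrt\varkappa(t+2\ell\alpha)$. The
number of products is therefore at most
\[
\sqrt\varkappa\,\big[2\ell(t+3\alpha)+(L/t+1)(t+2\ell\alpha)\big]
=\sqrt\varkappa\,\big[L+(4\ell+1)t+8\ell\alpha\big].
\]
\end{proof}

\section{Lower bounds and comparison}\label{sec:lower}
We now show that no algorithm improves on $\varrho$. The hard instance consists of copies
of the tridiagonal matrix familiar from \cite{NY}. Theorem \ref{upper} shows that one
product can serve several columns at once, so we cannot simply add up the costs of the
columns. A determinant shows that this sharing is impossible among columns with the same
shift.

\subsection{Subspaces reachable by $N$ products}
Call $\mathcal W_N$ \emph{reachable in $N$ steps from $\mathcal W_0$ under $H$} if
\[
\mathcal W_t=\mathcal W_{t-1}+\spn\{H\bm v_t\}\quad\text{with}\quad
\bm v_t\in\mathcal W_{t-1},\qquad t=1,\dots,N .
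\]
Let $\mathbb R^\infty$ be the space of square-summable sequences, with basis
$\bm e_0,\bm e_1,\dots$, and let $S\bm e_t=\bm e_{t+1}$. For $0<\rho<1$ put
\[
T=\frac{a+b}2I-\frac{b-a}4(S+S^T),\qquad
\bm u(\rho)=\sqrt{1-\rho^2}\,(1,\rho,\rho^2,\dots)^T .
\]
The vector $\bm u(\rho)$ has norm one and satisfies $S^T\bm u(\rho)=\rho\,\bm u(\rho)$.

\begin{lemma}\label{det}
Let $\mathcal W_N\subset\mathbb R^\infty\otimes\mathbb R^\ell$ be reachable in $N$ steps
from $\mathcal W_0=\bm e_0\otimes\mathbb R^\ell$ under $T\otimes I_\ell$. If
$U=\bm u(\rho)\otimes Z$ with $Z\in\mathbb O^{\ell\times m}$, then
$\dist(U,\mathcal W_N)\ge\sqrt m\,\rho^{1+N/m}$.
\end{lemma}
\begin{proof}
Write $S$ for $S\otimes I_\ell$. Then $S^TS=I$, and $S^T$ is an isometry on
$\mathcal W_0^\perp$. The space $\mathcal W_0$ is $S^T$-invariant. If $\mathcal W_{t-1}$ is
$S^T$-invariant, the form of $T$ gives
$\mathcal W_t=\mathcal W_{t-1}+\spn\{S\bm v_t\}$. By induction,
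$S^T\mathcal W_t\subseteq\mathcal W_{t-1}$ for all $t\ge1$.

Let $\Pi_t$ be the orthogonal projector onto $\mathcal W_t$, and put $Y_t=(I-\Pi_t)U$. Then
$Y_0^TY_0=\rho^2I_m$. We claim that
\begin{equation}\label{detstep}
\det(Y_t^TY_t)\ge\rho^2\det(Y_{t-1}^TY_{t-1}).
\end{equation}
This is clear if $\mathcal W_t=\mathcal W_{t-1}$. Otherwise let $\bm q\in\mathcal W_t$ be a
unit vector orthogonal to $\mathcal W_{t-1}$, so that $Y_t=(I-\bm q\bm q^T)Y_{t-1}$.

Take $\bm y\in\mathcal R(Y_{t-1})$. Since $S^TU=\rho U$ and $\mathcal W_{t-1}$ is
$S^T$-invariant, we have $S^T\bm y=\rho\bm y+\bm r$ with $\bm r\in\mathcal W_{t-1}$. Both
$\bm y$ and $\bm q$ are orthogonal to $\mathcal W_{t-1}\supseteq\mathcal W_0$, and
$S^T\bm q\in\mathcal W_{t-1}$. Hence
\[
\|\bm r\|_2^2=(1-\rho^2)\|\bm y\|_2^2,\qquad
\bm q^T\bm y=(S^T\bm q)^TS^T\bm y=(S^T\bm q)^T\bm r .
\]
It follows that $(\bm q^T\bm y)^2\le(1-\rho^2)\|\bm y\|_2^2$. So the orthogonal projection
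$\bar{\bm q}$ of $\bm q$ onto $\mathcal R(Y_{t-1})$ satisfies
$\|\bar{\bm q}\|_2^2\le1-\rho^2$. The formula for a rank-one update gives
$\det(Y_t^TY_t)=(1-\|\bar{\bm q}\|_2^2)\det(Y_{t-1}^TY_{t-1})$, which proves
\eqref{detstep}.

Therefore $\det(Y_N^TY_N)\ge\rho^{2m+2N}$. The arithmetic--geometric mean inequality gives
$\|Y_N\|_\F^2\ge m\rho^{2+2N/m}$.
\end{proof}

\subsection{Arbitrary algorithms}
An algorithm receives $G$, chooses vectors $\bm q_1,\bm q_2,\dots$ adaptively and possibly
at random, and observes $H\bm q_t$. It then returns a matrix
$\widehat U\in\mathbb R^{n\times\ell}$. The idea of simulating such an algorithm by
Gaussian starting vectors is due to Chewi et al.\ \cite{Chewi}; see also \cite{DEM,CEMMU}.
We need a version that preserves the number of products, and we include its proof.

\begin{theorem}\label{lower}
Let $\beta=\max_i\rho_i^{1+N/m_i}$. Consider any algorithm that uses at most $N$ products.
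It may also be given $\Lambda_*$ and the parameters of $\mathcal C$. There is a problem in
$\mathcal C$, with $\mathcal H_*\succ\bf O$, on which
\[
\|\widehat U-U_*\|_\F\ge\frac\beta4\ge\frac{\rho_1}4\,\varrho^N
\]
with probability at least $3/4$.
\end{theorem}
\begin{proof}
\emph{The instance.} For $D>N+1$, let $T_D$ be the leading $D\times D$ block of $T$. Its
eigenvalues lie in $[a,b]$. Let $\bm u_D(\rho)$ be the normalization of the vector
$(\rho^t-\rho^{2D-t})_{t=0}^{D-1}$. By \eqref{rho},
\[
\frac{b-a}4\Big(\rho_i+\frac1{\rho_i}\Big)=\frac{a+b}2+\gamma_i ,
\]
so $(T_D+\gamma_iI)\bm u_D(\rho_i)$ is a nonzero multiple of $\bm e_0$.

Let $\bm f_1,\dots,\bm f_p$ be the standard basis of $\mathbb R^p$, where $p>\ell$, and
identify $\mathbb R^\ell$ with $\spn\{\bm f_1,\dots,\bm f_\ell\}$. With
$\Gamma={\rm diag}(\gamma_i)$, put
\[
H_0=T_D\otimes I_p,\qquad U_0=\big[\bm u_D(\rho_i)\otimes\bm f_i\big]_{i=1}^\ell,\qquad
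G_0=-(H_0U_0+U_0\Gamma).
\]
Then $\mathcal R(G_0)=\bm e_0\otimes\mathbb R^\ell$ and
$I\otimes H_0+\Gamma\otimes I\succcurlyeq\delta I$. The identity \eqref{identity} holds at
any point that satisfies the first-order condition. It shows that, for every orthogonal
$Q$, the pair $(QH_0Q^T,QG_0)$ lies in $\mathcal C$, with $U_*=QU_0$ and
$\Lambda_*=\Gamma$.

Padded with zeros, $\bm u_D(\rho_i)$ tends to $\bm u(\rho_i)$ as $D\to\infty$. Fix $D$ so
that $U_0$ is within $\beta/2$ of $[\bm u(\rho_i)\otimes\bm f_i]_{i=1}^\ell$ in the
Frobenius norm. Since $D>N+1$, the same subspaces are reachable in $N$ steps from
$\bm e_0\otimes\mathbb R^\ell$ under $T_D\otimes I_\ell$ and under $T\otimes I_\ell$. Apply
Lemma \ref{det} to the $m_i$ columns that belong to an eigenvalue attaining $\beta$. We
obtain
\begin{equation}\label{far}
\dist(U_0,\mathcal W)\ge\beta/2\qquad\text{for every such subspace }\mathcal W .
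\end{equation}

\emph{Simulation.} Fix the random choices of the algorithm, and let $Q$ be Haar
distributed. We may assume that exactly $N$ products are used. Denote the columns of
$\widehat U$ by $\bm q_{N+1},\dots,\bm q_{N+\ell}$.

We generate $Q$ while the algorithm runs. At each moment $Q$ has been revealed on a
subspace $\mathcal S$ and is conditionally uniform among the orthogonal extensions. For a
vector determined by what has been revealed, we use one of two operations.
\begin{itemize}
\item[(a)] To reveal $Q\bm x$ when $\bm x\notin\mathcal S$, send the normalized component
of $\bm x$ in $\mathcal S^\perp$ to a uniform unit vector of $(Q\mathcal S)^\perp$.
\item[(b)] To reveal $Q^T\bm q_t$, draw a new standard Gaussian vector $\bm\xi_t$. If
$\bm q_t\notin Q\mathcal S$, declare the normalized projection of $\bm\xi_t$ onto
$\mathcal S^\perp$ to be the preimage of the normalized component of $\bm q_t$ in
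$(Q\mathcal S)^\perp$.
\end{itemize}
Both operations sample from the correct conditional distribution. In (b),
$Q^T\bm q_t\in\mathcal S+\spn\{\bm\xi_t\}$.

Begin by applying (a) to the columns of $G_0$. For $t\le N$, apply (b) to $\bm q_t$ and
then (a) to $H_0Q^T\bm q_t$; this supplies the product that the algorithm requested. For
$t>N$ apply only (b). The vectors $\bm\xi_t$ are independent standard Gaussians. By
induction on $t$, the columns of $Q^T\widehat U$ lie in a subspace $\mathcal W'$ that is
reachable in $N$ steps under $H_0$ from
$\mathcal R(G_0)+\spn\{\bm\xi_1,\dots,\bm\xi_{N+\ell}\}$.

\emph{Removal of the Gaussian vectors.} Let $\bm\psi_1,\dots,\bm\psi_D$ be orthonormal
eigenvectors of $T_D$, and write $\bm\xi_t=\sum_s\bm\psi_s\otimes\bm\xi_{t,s}$. Split the
Gaussian matrix $[\bm\xi_{1,s},\dots,\bm\xi_{N+\ell,s}]$ into its first $\ell$ rows
$\Xi_s'$ and the remaining rows $\Xi_s''$. For $p\ge N+2\ell$, the matrix $\Xi''_s$ has
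full column rank almost surely. Define
\[
P=\sum_{s=1}^D\bm\psi_s\bm\psi_s^T\otimes\big[\,I_\ell,\ -\Xi_s'(\Xi_s'')^\dagger\,\big]:\
\mathbb R^D\otimes\mathbb R^p\to\mathbb R^D\otimes\mathbb R^\ell .
\]
Then $PH_0=(T_D\otimes I_\ell)P$ and $P\bm\xi_t=\bm0$, and $P$ is the identity on
$\mathbb R^D\otimes\mathbb R^\ell$. Hence $P\mathcal W'$ is one of the subspaces in
\eqref{far}, and $PU_0=U_0$.

As $p\to\infty$, we have $\Xi_s''^T\Xi_s''/p\to I$ in probability, while the distribution
of $\Xi_s'$ does not change. So we can fix $p$, independently of the algorithm, such that
$\|P\|_2\le2$ with probability at least $3/4$. On that event,
\[
\|\widehat U-QU_0\|_\F\ge\tfrac12\|PQ^T\widehat U-U_0\|_\F\ge\beta/4 .
\]
Averaging over the random choices of the algorithm, and then selecting a suitable $Q$,
completes the proof.
\end{proof}

\begin{remark}\label{cluster}
Suppose that $m$ eigenvalues of $\Lambda_*$ lie within $h$ of $\gamma_i$. The vector
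$\bm u(\rho(\tau))$ is Lipschitz in $\tau$, so the same proof bounds the error below by
$\frac14\rho_i^{1+N/m}-Ch$. Here $C$ does not depend on the gaps between the eigenvalues.
Until the accuracy reaches the order of $h$, a cluster therefore costs as much as a
multiple eigenvalue. In particular, some dependence on $g$ in Theorem \ref{explicit} is
necessary.
\end{remark}

\subsection{Comparison with the block Lanczos method}
Let $N_{\rm opt}(\varepsilon)$ be the least $N$ for which some algorithm with $N$ products
has error at most $\varepsilon$, with probability at least $1/2$, on every problem in
$\mathcal C$. Let $N_{\rm BL}(\varepsilon)$ be the least $k\ell$ such that
$\|U(\mathcal K_k)-U_*\|_\F\le\varepsilon$ throughout $\mathcal C$.

\begin{theorem}\label{final}
For every class $\mathcal C$ and $0<\varepsilon\le1/2$,
\[
-C\le N_{\rm opt}(\varepsilon)-\max_i\frac{m_i}{\ln(1/\rho_i)}\,L\le C\sqrt L,\qquad
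\Big|N_{\rm BL}(\varepsilon)-\frac{\ell}{\ln(1/\rho_\ell)}\,L\Big|\le C .
\]
As $\varepsilon\to0$, the ratio $N_{\rm BL}/N_{\rm opt}$ tends to $\ell$ if the eigenvalues
of $\Lambda_*$ are simple. It tends to $1$ if and only if $\Lambda_*$ is a multiple of the
identity.
\end{theorem}
\begin{proof}
The first statement combines Theorems \ref{upper} and \ref{lower}. By Lemmas \ref{quasi}
and \ref{poly}, the error of $U(\mathcal K_k)$ is at most $C\rho_\ell^k$. On the instance
$(H_0,G_0)$, we have
$\mathcal K_k=\spn\{\bm e_0,\dots,\bm e_{k-1}\}\otimes\mathbb R^\ell$. The error is then at
least the norm of the entries of $\bm u_D(\rho_\ell)$ with index $k$ or more, which tends
to $\rho_\ell^k$ as $D\to\infty$. This proves the second statement. The claims about the
ratio follow from $\rho_i\le\rho_\ell$, because $m_i=\ell$ only when all $\gamma_i$
coincide.
\end{proof}

Table \ref{tab} evaluates the leading terms for $\ell=4$. Its middle column is the CG bound
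for solving the four systems \eqref{split} separately, if $\Lambda_*$ were known. Except in
the last row, Algorithm \ref{main} does better than that without knowing $\Lambda_*$.

\begin{table}[ht]
\centering
\caption{Asymptotic number of products per decimal digit of accuracy. The entries are
values of the formulas, not measurements.}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
$(\rho_1,\rho_2,\rho_3,\rho_4)$ & Block Lanczos & Separate CG runs &
Algorithm \ref{main} (optimal)\\
\hline
$(0.6,0.7,0.8,0.9)$ & 87.4 & 43.1 & 21.9\\
$(0.5,0.5,0.8,0.9)$ & 87.4 & 38.8 & 21.9\\
$(0.8,0.8,0.8,0.9)$ & 87.4 & 52.8 & 31.0\\
$(0.9,0.9,0.9,0.9)$ & 87.4 & 87.4 & 87.4\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:end}
We have determined the leading term of the number of matrix--vector products that a
nondegenerate QMPO requires. It depends on the multiplicities of the eigenvalues of
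$\Lambda_*$, and not on the number of columns. For almost every $G$, one product per step
achieves the convergence factor that the block Lanczos method obtains with $\ell$.

These results concern exact arithmetic and count only products with $H$. They leave out the
cost of the reduced problems, and we have run no numerical experiments. The saving appears
only at high accuracy: by Theorem \ref{explicit} it is guaranteed once $L$ is large
compared with $\alpha$, and by Remark \ref{cluster} some delay is inherent. Osborn
\cite{Osborn} also observed that merging many close shifts can fail in double precision, so
a stable implementation needs further work. Two theoretical questions remain open. One is
the true order of the second term in $N_{\rm opt}(\varepsilon)$, which lies between $O(1)$
and $O(\sqrt L)$. The other is the optimal cost when \eqref{asp} fails.

\end{document}
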